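# A Short Derivation of Fast Conjugate Gradient Solvers for Toeplitz and Toeplitz-Like Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $T$ be a nonsingular $n\times n$ Toeplitz-like matrix. Suppose that the extreme eigenvalues of $T^*T$ are known, and let $\kappa$ be their ratio. Pan, Zheng, Dias and Huang reduced the cost of solving $Tx=b$ by conjugate gradients from order $\kappa^{1/2}$ to order $\kappa^{1/4}$ FFTs, and further by recursion. They count $F\sqrt q$ steps for a system with condition number $q$ and treat the result as exact. Under the same convention, we derive all four of their cost bounds, with smaller constants, from one loop along the segment joining $I$ to $T^*T$. The only result used without proof is the standard conjugate gradient estimate. We also show that, in exact arithmetic, the convention can be dropped when $F\ge 3\ln(3n\kappa)$.

**Keywords**—Toeplitz-like systems, Preconditioned conjugate gradient method, Cauchy-like matrices, Homotopy.

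## 1. INTRODUCTION

Let $Z$ be the cyclic down-shift matrix, and let $T$ be a nonsingular complex $n\times n$ matrix such that

$$T-ZTZ^\top=G_0H_0^\top, \tag{1}$$

where $G_0$ and $H_0$ have $l$ columns, $1\le l\le n$. We are given $G_0$, $H_0$ and the first column of $T$, since (1) alone determines $T$ only up to a circulant. Write $A=T^*T$, where $*$ denotes the conjugate transpose. As in [1], the extreme eigenvalues of $A$ are assumed known. Their ratio is $\kappa$, and $\phi(n)$ is the cost of an $n$-point FFT.

Extending [2], Pan, Zheng, Dias and Huang [1] showed that the conjugate gradient (CG) method can be preconditioned so as to solve $Tx=b$ at cost

$$2(4l+3)\sqrt{4l+1}\,\kappa^{1/4}F\phi(n). \tag{2}$$

Here a CG run with condition number $q$ is charged $F\sqrt q$ steps, and its output is treated as exact. This is their main result, [1, (18)]. They also give a recursive version and two versions for Toeplitz matrices. Their argument combines rank estimates for products and inverses, the inversion formula and multiplication bounds of Gohberg and Olshevsky [3], the factorization lemmas of [2], and a quadratic equation for the best shift. Each version needs a further optimization.

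We obtain all four bounds from two observations. First, in the Fourier basis, $T$ commutes up to rank $l$ with a *real* diagonal matrix. An inversion formula then follows by entrywise division, and Hermitian symmetry reduces the number of auxiliary systems from $4l+1$ to $2l+1$. Second, the inverse of any matrix on the segment from $I$ to $A$ preconditions the later ones, and all these inverses have the same form. Recursion thus becomes repetition of a single step.

The ingredients have precedents; our contribution is the short proof that results from combining them. The matrices on the segment are multiples of the shifted matrices of [1,2], so our two-stage method has the same family of preconditioners. The Fourier passage to Cauchy-like form is from [4,5], and it was applied to iterative methods in [6]. For Loewner matrices and related transformations, see [7,8]. The commutator identity for an inverse is classical in displacement theory and in the theory of integrable operators (compare [1, Lemma 2.2] and [9, Proposition 4.1]). Homotopies for Toeplitz-like inversion, with Newton's iteration and logarithmically many stages, appear in [10,11]. For chains of shifted matrices in preconditioning, see [12, Section 5.2] and its references. Inversion formulae serve as recursive preconditioners in [13].

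Section 2 gives the inversion formula, and Section 3 the condition estimate. In Section 4, we prove the main theorem, and in Section 5, we specialize it to Toeplitz matrices. Section 6 is not needed for the results of [1]. It bounds the error caused by stopping the CG runs, which [1] does not estimate.

## 2. TOEPLITZ-LIKE MATRICES IN THE FOURIER BASIS

Indices run from $0$ to $n-1$. We write $\mathbf 1$ for the vector of ones and $\circ$ for the entrywise product.

DEFINITION 2.1. *Let $\theta_j=\pi(j+\frac12)/n$, $\xi_j=\cot\theta_j$, $X=\operatorname{diag}(\xi_j)$, and $\nabla M=XM-MX$. Let $K$ be the real skew-symmetric matrix with entries $K_{jm}=1/(\xi_j-\xi_m)$ for $j\ne m$.*

Put $\omega=e^{2\pi i/n}$ and $a_j=e^{i\theta_j}\sin\theta_j\neq0$. Then

$$1-\omega^{j-m}=2i\,e^{i(\theta_j-\theta_m)}\sin(\theta_m-\theta_j)=2i\,a_j\bar a_m(\xi_j-\xi_m). \tag{3}$$

LEMMA 2.1. *Let $W=n^{-1/2}[\omega^{jm}]$ and $\hat T=WTW^*$. Then $\nabla\hat T=GH^*$, where*

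$$G=\operatorname{diag}(2ia_j)^{-1}WG_0,\qquad H=\operatorname{diag}(a_j)^{-1}W\bar H_0 .$$

PROOF. Since $WZW^*=\operatorname{diag}(\omega^j)$, equation (1) says that the $(j,m)$ entry of $(WG_0)(W\bar H_0)^*$ is $(1-\omega^{j-m})\hat T_{jm}$. Apply (3). ∎

The vector $\hat T\mathbf 1$ is $\sqrt n\,W$ times the first column of $T$. The matrix $W$ is unitary, so we may replace $T,b,x$ by $\hat T,Wb,Wx$. Hereafter, $\nabla T=GH^*$, and $G$, $H$, $T\mathbf 1$ are known.

Since $(\nabla M)_{jm}=(\xi_j-\xi_m)M_{jm}$, the off-diagonal part of any matrix $M$ is $K\circ\nabla M$. Hence

$$M=N+\operatorname{diag}(M\mathbf 1-N\mathbf 1),\qquad N=K\circ\nabla M. \tag{4}$$

LEMMA 2.2. *Let $M$ be a given diagonal matrix plus $K\circ\sum_{p=1}^r g_ph_p^*$, for given vectors $g_p,h_p$. Then $M$ or $M^*$ can be multiplied by a vector with $2r$ FFTs and $O(rn)$ other operations.*

PROOF. We have $K\circ(gh^*)=\operatorname{diag}(g)K\operatorname{diag}(h)^*$. By (3), $K=\operatorname{diag}(a_j)\,C\operatorname{diag}(a_j)^*$, where $C$ is the circulant with zero diagonal and other entries $2i/(1-\omega^{j-m})$. Once its eigenvalues are stored, a product by $C$ or $C^*$ takes two FFTs. ∎

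In particular, a product by $T$ or $T^*$ takes $2l$ FFTs, and a product by $A$ takes $4l$.

LEMMA 2.3. *Let $B=(1-\tau)I+\tau A$ with $0\le\tau\le1$, let $P=T^*G$, and let $U,V,y$ solve the $2l+1$ systems*

$$BU=H,\qquad BV=P,\qquad By=\mathbf 1. \tag{5}$$

*Then*

$$B^{-1}=N+\operatorname{diag}\operatorname{Re}(y-N\mathbf 1),\qquad N=\tau K\circ(UV^*-VU^*). \tag{6}$$

PROOF. Since $X^*=X$, we have $\nabla(T^*)=-(\nabla T)^*=-HG^*$. Therefore

$$\nabla A=T^*(\nabla T)+\nabla(T^*)\,T=PH^*-HP^*,$$

$$\nabla(B^{-1})=-B^{-1}(\nabla B)B^{-1}=\tau(UV^*-VU^*).$$

Apply (4), noting that the diagonal of the Hermitian matrix $B^{-1}$ is real. ∎

By Lemma 2.2, a product by the matrix (6) also takes $4l$ FFTs.

## 3. A CONDITION-IMPROVING PATH

Scale the system so that $I\le A\le\kappa I$, in the order of Hermitian matrices. If $\kappa=1$, then $x=T^*b$, so assume $\kappa>1$. Define

$$B_t=I+\frac{t-1}{\kappa-1}(A-I),\qquad 1\le t\le\kappa .$$

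Thus $B_1=I$, $B_\kappa=A$, and Lemma 2.3 applies to every $B_t$.

LEMMA 3.1. *If $1\le s\le t\le\kappa$, then the eigenvalues of $B_s^{-1}B_t$ lie in $[1,t/s]$.*

PROOF. Each eigenvalue has the form $\dfrac{1+(t-1)w}{1+(s-1)w}$ with $0\le w\le1$. This fraction is monotone in $w$, and its end values are $1$ and $t/s$. ∎

We recall the standard CG estimate [14]. Let $B$ and $Y$ be Hermitian positive definite, and let the ratio of the extreme eigenvalues of $YB$ be at most $q$. Apply CG to $Bz=c$, starting from zero, with $Y$ as the approximate inverse. Each step takes one product by $B$ and one by $Y$. After $\nu$ steps,

$$\|z_\nu-z\|_B\le2\left(\frac{\sqrt q-1}{\sqrt q+1}\right)^{\nu}\|z\|_B\le 2e^{-2\nu/\sqrt q}\|z\|_B, \tag{7}$$

where $\|z\|_B^2=z^*Bz$.

CONVENTION. (Compare [1, (12), (13)].) In Sections 4 and 5, such a run is charged $F\sqrt q$ steps, and its output is treated as exact. The *cost* of an algorithm is that of the FFTs in its CG steps.

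## 4. THE TOEPLITZ-LIKE SOLVER

ALGORITHM 1.

**Input:** $T$, $b$, and numbers $1=t_0<t_1<\dots<t_d=\kappa$.

**Output:** $T^{-1}b$.

**Stage 0:** Pass to the Fourier basis. Compute the diagonal of $T$ by (4), then $P=T^*G$ and $T^*b$. Set $Y_0=I$.

**Stage $j$, for $1\le j<d$:** Solve (5) for $B=B_{t_j}$ by CG with the approximate inverse $Y_{j-1}$. Let $Y_j$ be the right-hand side of (6), kept in the form of Lemma 2.2.

**Stage $d$:** Solve $Ax=T^*b$ by CG with the approximate inverse $Y_{d-1}$. Return $x$ in the original basis.

The work that the convention leaves uncounted, here as in [1], is preparation and vector arithmetic. It amounts to $O(l^2+dl)$ FFTs, plus $O(ln)$ operations for each CG step or other matrix-vector product.

THEOREM 4.1. *Let $T$ be a nonsingular matrix satisfying (1), given as in Section 1 together with the extreme eigenvalues of $T^*T$. Under the above convention, Algorithm 1 with suitable $t_j$ solves $Tx=b$ at cost at most*

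$$8l\sqrt{4l+2}\;\kappa^{1/4}F\phi(n). \tag{8}$$

*For every integer $d\ge1$, it also does so, with $d$ stages, at cost at most*

$$8l(2l+1)\,d\,\kappa^{1/(2d)}F\phi(n). \tag{9}$$

PROOF. By Lemma 2.3 and induction, $Y_j=B_{t_j}^{-1}$. By Lemma 3.1, each run at Stage $j$ takes $F\sqrt{t_j/t_{j-1}}$ steps. A step takes $4l$ FFTs at Stage 1, where $Y_0=I$, and $8l$ FFTs at later stages. There is one run at Stage $d$, and there are $2l+1$ at each earlier stage.

The choice $t_j=\kappa^{j/d}$ now gives (9).

For (8), put $L=l+\frac12$. If $\sqrt\kappa>L$, take $d=2$ and $t_1=\sqrt\kappa/L$. In units of $F\phi(n)$, the cost is

$$8l\left(L\sqrt{t_1}+\sqrt{\kappa/t_1}\right)=16l\sqrt L\,\kappa^{1/4},$$

which is (8). Otherwise take $d=1$, at cost $4l\sqrt\kappa\le4l\sqrt L\,\kappa^{1/4}$. ∎

### 4.1. One Shift

The bound (8) is smaller than (2) for every $l$. Indeed, $4l(4l+2)<(4l+1)^2$, so

$$(4l)^2(4l+2)<4l(4l+1)^2<(4l+3)^2(4l+1).$$

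This proves the main result of [1], without the restriction $\kappa>(4l+1)^2$ that its choice of shift requires.

### 4.2. Several Shifts

For $d=4$, the bound (9) is $32l(2l+1)\kappa^{1/8}F\phi(n)$. This is smaller than the recursive bound $4(8l+1)(8l+3)\kappa^{1/8}F\phi(n)$ of [1, (22)]. For $d=\lceil\ln\kappa\rceil$, the bound (9) is $O(l^2\lceil\ln\kappa\rceil F\phi(n))$.

## 5. THE CASE OF A TOEPLITZ MATRIX

If $T$ is Toeplitz, then $T-ZTZ^\top$ vanishes outside its first row and column. We may therefore take $l=2$ in Theorem 4.1, and no separate analysis is needed. The table compares the costs in units of $F\phi(n)$.

| Method | Bound in [1] | Theorem 4.1 |
|---|---|---|
| nonrecursive, [1, (23)] | $12\sqrt{22}\,\kappa^{1/4}\approx56.3\,\kappa^{1/4}$ | $16\sqrt{10}\,\kappa^{1/4}\approx50.6\,\kappa^{1/4}$ |
| recursive, [1, (27)] | $E\kappa^{1/12}$, where $E>10^4$ | $480\,\kappa^{1/12}$ (take $d=6$) |

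The unpreconditioned cost is $8\kappa^{1/2}$ in these units. Thus (8) improves on it for $\kappa>1600$, compared with $\kappa>2450.25$ in [1]. All four bounds of [1] have now been proved.

## 6. THE EFFECT OF STOPPING THE ITERATIONS

We now drop the convention that CG outputs are exact. Arithmetic operations are still assumed exact. At Stage 0, before forming $P$, compute a thin QR factorization $H=QR$ and replace $G,H$ by $GR^*,Q$. This takes $O(l^2n)$ operations and makes the columns of $H$ orthonormal.

THEOREM 6.1. *Let $F\ge3\ln(3n\kappa)$. In Algorithm 1, with $H$ so normalized, stop each run at Stage $j$ after $\lceil F\sqrt{t_j/t_{j-1}}\,\rceil$ steps, and use the resulting vectors in (6). Then the output $\tilde x$ satisfies*

$$\|b-T\tilde x\|\le6e^{-2F}\|b\|,$$

*and the cost bounds (8) and (9) hold with $F+1$ in place of $F$.*

PROOF. The cost statement follows from $\lceil F\sqrt q\,\rceil\le(F+1)\sqrt q$ for $q\ge1$.

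The right-hand side of (6) is Hermitian for arbitrary $U,V,y$, because $K$ is real skew-symmetric and $UV^*-VU^*$ is skew-Hermitian. Put $\eta=1/(2F)$ and $\delta=6e^{-2F}$; both are less than $1$. We show by induction that

$$(1-\eta)B_{t_j}^{-1}\le Y_j\le(1+\eta)B_{t_j}^{-1},\qquad 0\le j<d. \tag{10}$$

This is clear for $j=0$. Assume it for $j-1$, where $1\le j\le d$, and write $B=B_{t_j}$. By Lemma 3.1, the ratio of the extreme eigenvalues of $Y_{j-1}B$ is at most

$$\frac{1+\eta}{1-\eta}\cdot\frac{t_j}{t_{j-1}}\le\frac{t_j/t_{j-1}}{(1-\eta)^2}.$$

By (7), each run at Stage $j$ has relative $B$-norm error at most $2e^{-2F(1-\eta)}\le\delta$. For $j=d$, this is the assertion of the theorem, since $\|x-\tilde x\|_A=\|b-T\tilde x\|$ and $\|x\|_A=\|b\|$.

Let $j<d$, and mark computed quantities by tildes. Since $B\ge I$, each system $Bz=c$ in (5) satisfies

$$\|z\|\le\|z\|_B\le\|c\|,\qquad \|\tilde z-z\|\le\delta\|c\|.$$

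In the Frobenius norm, it follows that

$$\|\tilde U\tilde V^*-UV^*\|_{\rm Fr}\le3\delta\,\|H\|_{\rm Fr}\|P\|_{\rm Fr}.$$

The nodes $\xi_m$ have modulus at most $2n/\pi$ and are at least $\pi/n$ apart. Hence the entries of $K$ have modulus at most $n/\pi$, and

$$\|H\|_{\rm Fr}\le\sqrt n,\qquad \|P\|_{\rm Fr}\le\sqrt\kappa\,\|G\|_{\rm Fr}=\sqrt\kappa\,\|\nabla T\|_{\rm Fr}\le\frac4\pi n^{3/2}\kappa .$$

Thus $\|\tilde N-N\|_{\rm Fr}\le(24/\pi^2)n^3\kappa\delta\le3n^3\kappa\delta$, and (6) gives

$$\|Y_j-B^{-1}\|\le(1+\sqrt n)\|\tilde N-N\|+\|\tilde y-y\|\le7n^4\kappa\delta .$$

The last quantity is at most $\eta/\kappa$, because

$$e^{2F}=e^{F/2}e^{3F/2}\ge F(3n\kappa)^{9/2}\ge84Fn^4\kappa^2 .$$

Since $B^{-1}\ge I/\kappa$, this proves (10). ∎

For $0<\varepsilon<1$, a relative residual of at most $\varepsilon$ is therefore attained with $F=\max\{\frac12\ln(6/\varepsilon),\,3\ln(3n\kappa)\}$.
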